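# A Short Proof of the Derivative Formula for Nonseparable Choice Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonseparable binary choice model, the derivative of the choice probability equals the mean utility derivative among indifferent agents times the density of the utility difference at zero. Chernozhukov, Fernández-Val, and Newey (2017) prove this for exogenous heterogeneity. Their utility difference is continuously differentiable, has a bounded derivative in the regressors, and has slope bounded away from zero in a scalar disturbance with a bounded continuous conditional density. We prove the same theorem under the same assumptions from one affine substitution and bounded convergence. The proof needs no inverse or implicit function theorem, transformation of densities, or Bayes rule. The same calculation gives a version under single crossing and local smoothness, a multinomial version with an alternative-specific disturbance and a unique best rival, and a time stationary panel version in which the conditional densities of heterogeneity are continuous in the regressors.

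## 1. Introduction

The effect of an attribute on a choice probability is among the most commonly reported objects in empirical work on discrete choice. When preferences differ across agents in unrestricted ways, this effect is determined by the agents who are close to indifference. Theorem 1 of Chernozhukov, Fernández-Val, and Newey (2017), henceforth CFN, makes this precise. For a utility difference $\delta(x,\varepsilon)$ with exogenous heterogeneity, and under the monotonicity and smoothness conditions restated in Section 2,
$$
\partial_xP(x)=\mathrm E[\partial_x\delta(x,\varepsilon)\mid\delta(x,\varepsilon)=0]\cdot f_{\delta(x,\varepsilon)}(0).
$$

In this paper we give a simpler proof of that theorem. The proof in CFN follows Lemma 1 of Chernozhukov et al. (2015) and has four steps. It inverts $\delta$ in a scalar disturbance, differentiates the inverse under an integral by the implicit function theorem, recognizes a transformed density, and applies Bayes rule. Like CFN, we condition on the remaining heterogeneity and locate the indifferent agent. We then replace the four steps by one calculation. After the disturbance is rescaled around the indifferent agent, the two sides of the formula are averages of the areas of two rectangles, and these areas are equal.

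Three extensions follow in a few lines each. The first replaces monotonicity by single crossing at the point of interest, with local smoothness and integrable bounds. The second covers multinomial choice with nonadditive disturbances, when one disturbance is specific to the alternative considered and the best rival is almost surely unique. The third gives the panel formula "on the diagonal" when the conditional densities of heterogeneity are continuous, but possibly not differentiable, in the regressors.

The formula has a long history. CFN relate it to Hoderlein and Mammen (2007) and Blomquist et al. (2014). Hong (2009) obtains it by exchanging mixed partial derivatives, Kasy (2021) through a continuity equation, and Au and Cao (2025) from a first order perturbation. Hoderlein and Mammen and these last three papers begin from regularity conditions on the distribution of the outcome, or of the outcome and its derivative. In the CFN model such conditions would first have to be derived. Sasaki (2015) and Chernozhukov, Fernández-Val, and Luo (2015) use surface integrals, which allow multiple crossings but work with finite dimensional heterogeneity.

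Rescaling is itself a classical device. It underlies the calculation of the mean of a kernel density estimator in Parzen (1962), and related local coordinates appear in Kim and Pollard (1990). The closest idea is that of Khmaladze (2007), who differentiates the measure of a moving set by magnifying a neighborhood of its boundary. Our contribution is to apply a one dimensional magnification to both sides of the formula at once, directly from the CFN assumptions. We use no result from any of these papers.

Section 2 treats binary choice, Section 3 multinomial choice, and Section 4 panel data. Section 5 concludes. All proofs are in the Appendix.

## 2. Binary Choice Model

Let $X$ be a vector of regressors and $\varepsilon$ be unobserved heterogeneity of any dimension. The choice and its probability are
$$
Y=1(\delta(X,\varepsilon)\ge0),\qquad P(x)=\Pr(Y=1\mid X=x).
$$
Discrete regressors are held fixed throughout, and $\partial_x$ is the vector of partial derivatives in the others, taken at an interior point of their domain. All primitives are jointly measurable. The following are the assumptions of CFN.

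**Assumption 1:** *(Independence) $\varepsilon$ is independent of $X$.*

**Assumption 2:** *(Monotonicity) We can write $\varepsilon=(\eta,v)$ with $v$ scalar so that: (i) $\delta(x,\eta,v)$ is continuously differentiable in $(x,v)$, and for some $C>0$ the bounds $\partial_v\delta\ge1/C$ and $\|\partial_x\delta\|\le C$ hold everywhere; (ii) given $\eta$, $v$ has a density $f_v(v\mid\eta)$ that is bounded and continuous in $v$.*

Fix $x$. By the intermediate value theorem and the lower bound on the slope, $v\mapsto\delta(x,\eta,v)$ has exactly one zero $r=r(\eta)$. It is measurable because $\{r\le c\}=\{\delta(x,\eta,c)\ge0\}$. Define the functions of $\eta$
$$
a=\partial_x\delta(x,\eta,r),\qquad b=\partial_v\delta(x,\eta,r),\qquad \lambda=f_v(r\mid\eta)/b .
$$

The formula evaluates a density and a conditional mean at a single point, so versions must be specified. Writing $\delta$ for $\delta(x,\varepsilon)$, we use
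$$
f_\delta(0)=\lim_{t\downarrow0}\frac{\Pr(0\le\delta<t)}{t},\qquad
\mathrm E[g(\varepsilon)\mid\delta=0]=\lim_{t\downarrow0}\mathrm E[g(\varepsilon)\mid0\le\delta<t]. \tag{2.1}
$$
When $f_\delta(0)=0$ the second limit is not needed and the product of the two is read as zero. Existence of the limits is part of the conclusion below.

**Theorem 1:** *If Assumptions 1 and 2 hold, then $f_\delta(0)=\mathrm E[\lambda]$ and*
$$
\partial_xP(x)=\mathrm E[\partial_x\delta(x,\varepsilon)\mid\delta(x,\varepsilon)=0]\cdot f_\delta(0)=\mathrm E[\lambda a].
$$

This is Theorem 1 of CFN at full strength. The values $\mathrm E[\lambda]$ and $\mathrm E[\lambda a]/\mathrm E[\lambda]$ are exactly those that their proof assigns to the density and the conditional mean, so the two papers use the same versions.

The proof can be pictured as follows. Take $x$ scalar and $a>0$, fix $\eta$, and measure $v-r$ in units of a small number $t$.

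- The agents who switch when $x$ rises by $t$ fill an interval of limiting length $a/b$, and each counts with weight $1$.
- The agents with $0\le\delta<t$ fill an interval of limiting length $1/b$, and on the right side of the formula each counts with weight $a$.

Both rectangles have area $a/b$, and on this scale the density of $v$ is flat.

The indifference point is never followed as $x$ moves. For this reason the argument needs much less than Assumption 2.

**Assumption 3:** *(Single Crossing at $x$) With $\varepsilon=(\eta,v)$ and $v$ scalar, there are measurable functions $r$ and $K,L,M\ge1$ of $\eta$, with $\mathrm E[KLM]<\infty$, such that for almost every $\eta$:*

*(i) $\delta(x,\eta,r)=0$, and $\delta(x,\eta,v)/(v-r)\ge1/K$ for $v\ne r$;*

*(ii) $|\delta(\tilde x,\eta,v)-\delta(x,\eta,v)|\le L\|\tilde x-x\|$ for all $v$ and all $\tilde x$ in a fixed neighborhood of $x$;*

*(iii) $\delta(\cdot,\eta,\cdot)$ is differentiable at $(x,r)$, and $\partial_x\delta(x,\eta,v)$ exists for all $v$ and is continuous in $v$ at $r$;*

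*(iv) given $\eta$, $v$ has a density $f_v(\cdot\mid\eta)\le M$ that is continuous at $r$.*

**Theorem 2:** *If Assumptions 1 and 3 hold, then so does the conclusion of Theorem 1 at $x$.*

Assumption 3 admits models that cannot be inverted in $v$ even locally. An example at $x=0$ is $\delta=x+v+2v^2\sin(1/v)$, extended by continuity to $v=0$, for which $r=0$ and $K=3$. It also admits $\delta=\eta'x+v$ with unbounded coefficients, provided $\mathrm E\|\eta\|<\infty$ and Assumption 2(ii) holds. There it gives the familiar expression $\partial_xP(x)=\mathrm E[f_v(-\eta'x\mid\eta)\eta]$.

## 3. Multinomial Choice Models

Now let there be $J\ge2$ alternatives with utilities $U_k(x,\varepsilon)$. Alternative $j$ is chosen when it does at least as well as its best rival, so under Assumption 1
$$
P_j(x)=\Pr(\delta_j(x,\varepsilon)\ge0),\qquad \delta_j=U_j-\max_{k\ne j}U_k .
$$
The maximum has kinks, so $\delta_j$ generally violates Assumption 2. It does satisfy Assumption 3 under the following condition, in which $\eta$ includes the disturbances of the rivals.

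**Assumption 4:** *(Alternative-Specific Disturbance) (i) Assumption 2 holds with $U_j$ in place of $\delta$. (ii) For $k\neq j$, $U_k$ does not depend on $v$ and is differentiable in $x$ with $\|\partial_xU_k\|\le C$ everywhere. (iii) At the given $x$, with probability one a single index $\kappa=\kappa(\eta)$ maximizes $U_k$ over $k\ne j$.*

**Theorem 3:** *If Assumptions 1 and 4 hold, then*
$$
\partial_xP_j(x)=\mathrm E[\partial_xU_j(x,\varepsilon)-\partial_xU_\kappa(x,\varepsilon)\mid\delta_j(x,\varepsilon)=0]\cdot f_{\delta_j}(0).
$$

Theorem 4 of CFN assumes additive disturbances and bounded derivatives of the conditional choice probabilities. Theorem 3 drops additivity but asks for a bounded density of one disturbance given the others. It therefore complements their result, and we do not claim that it contains it.

**Example 1:** *(Multinomial Logit)* Let $U_k=u_k(x,\beta)+v_k$, where each $u_k$ is continuously differentiable in $x$ with bounded derivative, and the $v_k$ are i.i.d. Type I extreme value and independent of the random vector $\beta$. Take $v=v_j$ and let $\eta$ collect $\beta$ and the other $v_k$. With $p_k=e^{u_k}/\sum_\ell e^{u_\ell}$ we have, for $k\neq j$,
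$$
\mathrm E[\lambda\,1(\kappa=k)\mid\beta]=\int e^{u_j+u_k-2y}\exp\Big(-e^{-y}\sum_\ell e^{u_\ell}\Big)dy=p_jp_k .
$$
Hence $\partial_xP_j(x)=\mathrm E[p_j\sum_kp_k(\partial_xu_j-\partial_xu_k)]$, in agreement with Example 1 of CFN.

## 4. Panel Data

Consider two periods with $Y_s=1(\delta(X_s,\varepsilon_s)\ge0)$ for $s=1,2$, and let $\mathbf X=(X_1,X_2)$. Heterogeneity may now depend on the regressors, subject to the condition of Manski (1987).

**Assumption 5:** *(Time Stationarity) Given $\mathbf X$, $\varepsilon_1$ and $\varepsilon_2$ have the same distribution.*

We write $\varepsilon=(\eta,v)$ for a draw from this common conditional distribution.

**Theorem 4:** *Let Assumptions 2(i) and 5 hold. Suppose that $v$ has a conditional density $f_v(v\mid\eta,\mathbf X)$ that is bounded and jointly continuous in $(v,X_2)$. Suppose also that $\eta$ has a conditional density $f_\eta(\eta\mid\mathbf X)$, with respect to a fixed measure $\mu$, that is continuous in $X_2$. Then at $X_1=X_2=x$,*
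$$
\partial_{X_2}\mathrm E[Y_2-Y_1\mid\mathbf X]=\mathrm E[\partial_x\delta(x,\varepsilon)\mid\mathbf X,\ \delta(x,\varepsilon)=0]\cdot f_\delta(0\mid\mathbf X).
$$

This is the formula in Theorem 7 of CFN. They differentiate the choice probability in each period and then cancel two heterogeneity bias terms. That requires the distribution of $\varepsilon$ to be differentiable in $X_2$, and they also impose an integrable envelope on $f_\eta$. We take the difference first, so no bias term arises and neither condition is needed. We do assume continuity of $f_v$ in $X_2$, as in Chernozhukov et al. (2015), while the statement in CFN lists only continuity in $v$.

## 5. Conclusion

Under the assumptions of CFN, the derivative formula for binary choice follows from a single rescaling of the disturbance around the indifferent agent. Our results all rely on a single crossing of the threshold. It would be useful to know how far the argument extends to models with several crossings and infinite dimensional heterogeneity.

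## 6. Appendix: Proofs of Theorems

**Proof of Theorem 1:** We may take $C\ge1$. Let $h$ be a unit vector, and let $g(\eta,v)$ be bounded, measurable, and continuous in $v$. For small $t>0$ put
$$
S_t=1(\delta(x+th,\varepsilon)\ge0)-1(\delta(x,\varepsilon)\ge0),\qquad B_t=g(\varepsilon)\,1(0\le\delta(x,\varepsilon)<t).
$$
Since $\|\partial_x\delta\|\le C$, both vanish unless $|\delta(x,\varepsilon)|\le Ct$. Since $\partial_v\delta\ge1/C$, this forces $|v-r|\le C^2t$. For $Z_t=S_t$ or $B_t$, the substitution $v=r+tz$ thus gives
$$
\frac{\mathrm E[Z_t]}{t}=\mathrm E\left[\int_{-C^2}^{C^2}Z_t(\eta,r+tz)\,f_v(r+tz\mid\eta)\,dz\right]. \tag{6.1}
$$
As $\delta(x,\eta,r)=0$, the definition of the derivative says that $\delta(x+th,\eta,r+tz)/t\to a'h+bz$ and $\delta(x,\eta,r+tz)/t\to bz$ as $t\downarrow0$. So, for all but at most three values of $z$,
$$
S_t\to1(z>-a'h/b)-1(z>0),\qquad B_t\to g(\eta,r)\,1(0<z<1/b). \tag{6.2}
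$$
These limits vanish outside $[-C^2,C^2]$ and integrate to $a'h/b$ and $g(\eta,r)/b$. By bounded convergence in (6.1),
$$
\mathrm E[S_t]/t\to\mathrm E[\lambda a]'h,\qquad \mathrm E[B_t]/t\to\mathrm E[\lambda\,g(\eta,r)].
$$
By Assumption 1, $\mathrm E[S_t]=P(x+th)-P(x)$. The first limit, with $h$ equal to plus or minus a coordinate vector, gives $\partial_xP(x)=\mathrm E[\lambda a]$. The second, with $g=1$ and then with $g$ a component of $\partial_x\delta(x,\varepsilon)$, gives $f_\delta(0)=\mathrm E[\lambda]$ and $\mathrm E[\partial_x\delta\mid\delta=0]\cdot f_\delta(0)=\mathrm E[\lambda a]$. *Q.E.D.*

**Proof of Theorem 2:** Define $S_t$ and $B_t$ as above, with $g$ equal to $1$ or to a component of $\partial_x\delta(x,\varepsilon)$. Then $|g|\le L$ by (ii), and $b\ge1/K$ by (i) and (iii). Equation (6.1) holds with the integral taken over the real line. The limits (6.2) hold by (iii), and $f_v(r+tz\mid\eta)\to f_v(r\mid\eta)$ by (iv).

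By (i) and (ii), $S_t$ vanishes unless $|z|\le KL$, and $B_t$ vanishes unless $0\le z\le K$. Both integrands are therefore dominated in absolute value by
$$
M\{1(|z|\le KL)+L\cdot1(0\le z\le K)\},
$$
whose integral over $z$ and $\eta$ is $3\mathrm E[KLM]<\infty$. The proof ends as before, with dominated convergence in place of bounded convergence. *Q.E.D.*

**Proof of Theorem 3:** Take $C\ge1$. We check Assumption 3 for $\delta_j$. Only $U_j$ depends on $v$, so $\partial_v\delta_j\ge1/C$ and (i) holds with $K=C$. A maximum of $C$-Lipschitz functions is $C$-Lipschitz, so (ii) holds with $L=2C$. For almost every $\eta$, continuity implies that $\kappa(\eta)$ remains the best rival in a neighborhood of $x$. In that neighborhood $\delta_j=U_j-U_\kappa$ for every $v$, which gives (iii) and $\partial_x\delta_j=\partial_xU_j-\partial_xU_\kappa$. Condition (iv) holds with constant $M$ by Assumption 4(i). Theorem 2 now applies. *Q.E.D.*

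**Proof of Theorem 4:** Let $\mathbf x_t=(x,x+th)$, and take $C$, $h$ and $S_t$ as in the proof of Theorem 1. By Assumption 5, $\mathrm E[Y_2-Y_1\mid\mathbf X=\mathbf x_t]=\mathrm E[S_t\mid\mathbf X=\mathbf x_t]$, which is zero at $t=0$. By (6.1), the difference quotient in the direction $h$ is
$$
\int I_t(\eta)f_\eta(\eta\mid\mathbf x_t)\,\mu(d\eta),\qquad
I_t(\eta)=\int_{-C^2}^{C^2}S_t(\eta,r+tz)\,f_v(r+tz\mid\eta,\mathbf x_t)\,dz .
$$
The $I_t$ are uniformly bounded. By (6.2) and the joint continuity of $f_v$, they converge pointwise to $\lambda a'h$, where now $\lambda=f_v(r\mid\eta,\mathbf x_0)/b$.

Pointwise convergence of probability densities to a probability density implies $L^1$ convergence (Scheffé, 1947), so $\int|f_\eta(\eta\mid\mathbf x_t)-f_\eta(\eta\mid\mathbf x_0)|\,\mu(d\eta)\to0$. The difference quotient therefore tends to $\mathrm E[\lambda a\mid\mathbf X=\mathbf x_0]'h$. Theorem 1, applied to the distribution of $\varepsilon$ given $\mathbf X=\mathbf x_0$, identifies $\mathrm E[\lambda a\mid\mathbf X=\mathbf x_0]$ with the right side of the stated formula. *Q.E.D.*
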